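# The Price of Bayesian Differential Privacy Is the Max-Leaf Number of the Dependency Graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayesian differential privacy (BDP) protects a record against adversaries who exploit its correlation with other records. Existing analyses suggest that this protection is cheap when correlation is weak. We show that, when every possible value of a record must be protected, the worst-case cost is set by the max-leaf number $\ell$ of the dependency graph.

For a known Markov random field on a general state space that mixes geometrically on average, we construct a preprocessing step that leaves the database unchanged with high probability. After it, every $\varepsilon$-differentially private mechanism is $O(\ell\log n)\varepsilon$-BDP. On every graph, some prior requires a factor $\Omega(\ell)$. For groups of weakly correlated Gaussian records in $[-B,B]$, the worst-case optimal error for sums is $\Theta(B\ell\log(1/\beta)/\varepsilon)$, with constants that do not improve as the correlation tends to zero. In particular, geometrically mixing Markov chains admit pure BDP at an optimal logarithmic cost, while on the nearest-neighbour Gaussian grid no BDP mechanism beats a constant answer by more than a constant factor.

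## 1. Introduction

Differential privacy (DP) [7] limits what a release reveals about a record to an adversary who knows all the other records. When records are correlated, an adversary who knows less can learn more. Bayesian differential privacy (BDP) [17] therefore requires protection against every set of known records and for every pair of values of the target.

Without a model of the data, this requirement rules out useful answers [10, 11]. Lange, Guerra-Balboa, Parra-Arnau and Strufe [13] asked which models make it affordable. They showed that an $\varepsilon$-DP mechanism is $m\varepsilon$-BDP when records form independent groups of size $m$. They also stated better bounds for weakly correlated Gaussian data and for finite Markov chains with comparable transition probabilities.

The difficulty for such bounds is that BDP also protects unlikely values. A very large reading in an autoregressive series, or a very long queue, affects the whole database even if the process normally forgets its past within a few steps. Earlier pure guarantees either assume that this cannot happen or restrict the protected values. Clipping the records does not help (Example 5.1).

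We determine when such data can be protected. The answer depends on the *max-leaf number* $\ell(G)$ of the dependency graph, the largest number of leaves in a spanning tree. It equals $2$ for a path, $m-1$ for a clique of size $m$, and $\Theta(n)$ for a square grid. Our main contributions are:

- **A conversion from DP to BDP, optimal on every graph up to a logarithm.** Geometric mixing on average suffices to convert every DP mechanism at a cost of $O(\ell\log n)$ in the privacy parameter (Theorem 4.5). A cost of $\ell/6$ is necessary even for priors arbitrarily close to independence (Proposition 4.1).
- **The optimal error for Gaussian data.** We prove matching upper and lower bounds, linear in $\ell$, over all BDP mechanisms (Theorem 5.5). For the standard grid model and for networks of small diameter, the lower bound is linear or nearly linear in $n$ (Theorem 5.6).
- **Pure BDP for general Markov chains.** We need no finite state space, stationarity, positive transitions or uniform ergodicity. The resulting error has optimal order in $n$ under both geometric and polynomial mixing (Section 6).

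Sections 2 and 3 cover earlier work and definitions. Section 4 proves the general result, Sections 5 and 6 treat Gaussian and Markov data, and Section 7 concludes.

## 2. Related Work

BDP is an instance of Pufferfish privacy [11]. Yang, Sato and Nakagawa [17] introduced it and analysed Gaussian fields, protecting only pairs of target values at bounded distance. Lange et al. [13] sought to remove this restriction by clipping, but their proof still takes its supremum over such pairs. Their Gaussian bound fails for unrestricted BDP, and Section 5 gives a replacement.

The Wasserstein and Markov Quilt mechanisms of Song, Wang and Chaudhuri [16], the Dobrushin-type condition of Ghosh and Kleinberg [8], and the influence curves of Bai et al. [2] measure dependence in the worst case over the values of the secret. They handle finite ergodic chains well. On a Gaussian autoregressive chain, however, one record has unbounded influence on every other, and these methods give nothing beyond group privacy for the whole database.

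Deng and Vidyashankar [6] use regeneration to calibrate noise for chains on general state spaces. Their guarantees are in total variation and depend on the pairs of states being compared. Ye et al. [18] hide one fixed record, the initial state of a finite chain, by erasing data up to a random time. Borgs et al. [3] show that a DP mechanism on any set of databases extends to all databases at twice the privacy cost. Our question is the analogous one for BDP.

Our construction uses the splitting of Athreya–Ney and Nummelin [1, 15], with the coins drawn after the data as in Mykland, Tierney and Yu [14]. That a graph with few leaves is a subdivision of a small graph goes back to Kleitman and West [12], and we include a short proof of the form we need. Our lower bounds end with standard packing arguments [9]. The new steps are resampling that separates every adversary's target from distant records simultaneously, and a lower bound that chains two adversaries with different knowledge.

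## 3. Background

A database is a vector $x\in\mathcal X^V$, where $V=[n]$ and $\mathcal X$ is a standard Borel space with a $\sigma$-finite reference measure. We write $x_K$ for a subvector, $\mathcal L$ for the law of a random variable, and TV for total variation distance.

### 3.1. Differential Privacy and Metric Privacy

A mechanism $\mathcal M$ is *$d$-private* [5] if
$$\Pr[\mathcal M(x)\in S]\le e^{d(x,x')}\Pr[\mathcal M(x')\in S]$$
for all databases $x,x'$ and measurable sets $S$. It is *$\varepsilon$-DP* if this holds with $d$ equal to $\varepsilon$ times the Hamming distance. Adding Laplace noise of scale $\Delta/\varepsilon$ to a query of sensitivity $\Delta$ is $\varepsilon$-DP. The magnitude of that noise exceeds $\Delta\ln(1/\beta)/\varepsilon$ with probability $\beta$ [7].

**Definition 3.1 (Accuracy).** A mechanism is *$(\alpha,\beta)$-accurate for $f$ on a set $\mathcal D$* if $\Pr[|\mathcal M(x)-f(x)|\ge\alpha]\le\beta$ for every $x\in\mathcal D$. It is *$(\alpha,\beta)$-accurate under $\pi$* if the same inequality holds with $x$ drawn from $\pi$.

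### 3.2. Bayesian Differential Privacy

Let $G$ be a simple graph on $V$ with at least one edge. A *prior on $G$* is a distribution $\pi$ whose density is a product of finite nonnegative factors, one for each clique of $G$. We assume that, for each $W\subseteq V$, the product of the factors meeting $W$ is integrable in $x_W$ for all values of the other records. This covers Gaussian fields, countable Markov chains, and chains with bounded transition densities.

**Definition 3.2 (BDP [17]).** Let $X\sim\pi$. A mechanism is *$\varepsilon$-BDP* if, for every adversary $(K,i)$ with $K\subseteq V\setminus\{i\}$ and every measurable $S$,
$$\Pr[\mathcal M(X)\in S\mid x_K,x_i]\le e^{\varepsilon}\Pr[\mathcal M(X)\in S\mid x_K,x_i'].$$
This is required whenever the marginal density is positive and finite at both $(x_K,x_i)$ and $(x_K,x_i')$.

**Definition 3.3 (Repair).** A *repair* is a randomized map $R:\mathcal X^V\to\mathcal X^V$. Its *failure probability* is $\Pr[R(X)\ne X]$ for $X\sim\pi$. It has *overhead* $h$ if $\mathcal M\circ R$ is $h\varepsilon$-BDP for every $\varepsilon$ and every $\varepsilon$-DP mechanism $\mathcal M$.

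Failure affects utility only. The privacy guarantee has no exceptional event.

**Definition 3.4 (Leaves and mixing).** Let $\partial T$ be the set of vertices outside $T$ with a neighbour in $T$. Let $F_j(b)$ be the set of vertices at distance at least $b$ from $j$. Define
$$\ell=\ell(G)=\max_{T\text{ connected}}|\partial T|,\qquad \eta(b)=\max_j\mathrm{TV}\big(\mathcal L(X_j,X_{F_j(b)}),\ \mathcal L(X_j)\otimes\mathcal L(X_{F_j(b)})\big).$$

For a connected graph on at least three vertices, $\ell$ is the largest number of leaves in a spanning tree. The coefficient $\eta$ is an average under $\pi$, so rare values barely affect it. A family of priors *mixes geometrically* if $\eta(b)\le c_1e^{-c_2b}$ for fixed $c_1,c_2>0$.

## 4. Limited Number of Leaves

We first show why leaves are an obstacle. An unlikely target value can steer all the records on the boundary of a connected set. A second adversary, who knows these records, then forces the mechanism to overlook the unlikely value.

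**Proposition 4.1.** *On every graph $G$ there is a prior with $\eta(b)\le e^{-b}$ for all $b\ge1$ such that every repair with failure probability at most $1/8$ has overhead at least $\ell/6$. The prior can be arbitrarily close in total variation to a product distribution.*

*Proof.* Take a connected set $T$ whose boundary $J=\partial T$ has size $\ell$, and fix $i\in T$. For each $\sigma\in\{0,1\}^J$ define two databases $x^\sigma$ and $y^\sigma$. In both, record $j\in J$ is $\sigma_j$ and the records outside $T\cup J$ are a symbol $\bot$. Every record of $T$ is $\bot$ in $x^\sigma$, and is the whole string $\sigma$ in $y^\sigma$.

Draw $\sigma$ uniformly. Let $X=y^\sigma$ with probability $\delta\in(0,1/2]$ and $X=x^\sigma$ otherwise. This distribution factorizes over a spanning tree of $T$ with the vertices of $J$ attached as leaves. It is within $\delta$ of a product distribution, so $\eta(b)\le3\delta$. Also $\eta(b)=0$ for $b\ge n$, so a small $\delta$ gives the stated rate.

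The adversary $(J,i)$ compares $x^\sigma$ with $y^\sigma$. The adversary $(\varnothing,i)$ compares $y^\sigma$ with $y^{\sigma'}$. Hence every $\varepsilon$-BDP mechanism $\mathcal B$ satisfies
$$\Pr[\mathcal B(x^\sigma)\in S]\le e^{3\varepsilon}\Pr[\mathcal B(x^{\sigma'})\in S]\qquad\text{for all }\sigma,\sigma'.\tag{1}$$

Let $R$ be a repair with overhead $h$ and failure probability at most $1/8$. Put $q(\sigma)=\Pr[R(x^\sigma)\ne x^\sigma]$. The average of $q$ is at most $1/4$, so some $\sigma$ and its complement $\bar\sigma$ satisfy $q(\sigma)+q(\bar\sigma)\le1/2$. Let $g(x)$ count the $j\in J$ with $x_j=\sigma_j$. Then
$$\mathbb E\,g(R(x^\sigma))-\mathbb E\,g(R(x^{\bar\sigma}))\ge\ell/2.$$
For $0<\tau<1/\ell$, the mechanism that outputs a bit with mean $(1+\tau g(x))/2$ is $\tau/(1-\tau\ell)$-DP. Composing it with $R$ and applying (1) gives
$$\ln\frac{1+\tau\,\mathbb E\,g(R(x^\sigma))}{1+\tau\,\mathbb E\,g(R(x^{\bar\sigma}))}\le\frac{3h\tau}{1-\tau\ell}.$$
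Dividing by $\tau$ and letting $\tau\to0$ yields $\ell/2\le3h$. ∎

### 4.1. Relationship between DP and BDP

We now construct a repair that nearly matches this bound for every geometrically mixing prior.

Call a vertex a *junction* if its degree is not two. In a component that is a cycle, declare one vertex a junction. Deleting the junctions leaves a collection of paths, which we call *threads*.

**Lemma 4.2.** *Each component of $G$ has at most $10\ell$ junctions and $11\ell$ threads.*

*Proof.* This is clear for cycles and for components with at most two vertices. Otherwise, take a spanning tree with as many leaves as possible. It has at most $\ell$ leaves and at most $\ell$ vertices of tree-degree at least three. Its vertices of tree-degree two form at most $2\ell$ maximal paths.

Suppose a junction $u$ lies on one of these paths, with at least two vertices of the path on each side. Then $u$ has a non-tree edge $uv$. The tree path from $u$ to $v$ begins $u,u_1,u_2$, where $u_1$ and $u_2$ have tree-degree two. Exchange the edge $u_1u_2$ for $uv$. Then $u_1$ becomes a leaf. If $v=u_2$, no leaf is lost. If $v\ne u_2$, then $u_2$ also becomes a leaf and only $v$ can be lost. Both cases contradict maximality. So each path contains at most four junctions, which gives $10\ell$ in total.

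If a thread is incident to a non-tree edge, it contains a leaf of the tree, so there are at most $\ell$ such threads. The other threads connect junctions without forming a cycle, so there are fewer than $10\ell$ of them. ∎

Fix an integer $b\ge1$ and number each thread's vertices $1,2,\dots$ in order. The vertices at positions $2b,4b,\dots$ are *posts*. A *segment* consists of two consecutive posts and the vertices between them. There are at most $n/(2b)$ segments.

No vertex of a thread containing a segment lies in a triangle. Assign to each segment $e$ the factors of its edges and of its vertices other than the right post. Let $\Phi_e$ be their product. Let $Z_e(y,y')<\infty$ be the integral of $\Phi_e$ over the interior of $e$ when the posts have values $y,y'$. If $Z_e(y,y')>0$, the *bridge* between these values is the law on the interior with density $\Phi_e/Z_e(y,y')$.

The next lemma turns average mixing into a lower bound on $Z_e$ that holds everywhere.

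**Lemma 4.3.** *For each segment $e$ with posts $s<t$ there are finite nonnegative functions $u_e,v_e$ such that*
$$u_e(y)v_e(y')\le Z_e(y,y')\ \text{ for all }y,y',\qquad \mathbb E_\pi\frac{u_e(X_s)v_e(X_t)}{Z_e(X_s,X_t)}\ge1-18\eta(b).$$

*Proof.* We drop the subscript $e$. Splitting the segment at its midpoint $c$ gives $Z(y,y')=\int Z_1(y,\omega)Z_2(\omega,y')\,d\omega$ with $Z_1,Z_2$ finite. When $Z(y,y')>0$, the conditional density of $X_c$ given the posts is
$$q_{y,y'}(\omega)=Z_1(y,\omega)Z_2(\omega,y')/Z(y,y').$$
Put $D(y,y')=\mathrm{TV}(q_{y,y'},\mathcal L(X_c))$, and put $D(y,y')=1$ when $Z(y,y')=0$. We claim that for all $y,y',z,z'$,
$$Z(y,y')Z(z,z')\ge Z(y,z')Z(z,y')\big[1-D(y,z')-D(z,y')-2D(z,z')\big].\tag{2}$$

If one of $Z(z,z')$, $Z(y,z')$, $Z(z,y')$ vanishes, the right side is nonpositive. Otherwise let $q_0,q_1,q_2$ be the three corresponding densities. On $\{q_0>0\}$,
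$$\frac{Z(z,z')\,Z_1(y,\cdot)Z_2(\cdot,y')}{Z(y,z')Z(z,y')}=\frac{q_1q_2}{q_0}\ge\min(q_1,q_0)+\min(q_2,q_0)-q_0.$$
The last expression integrates to $1-\mathrm{TV}(q_1,q_0)-\mathrm{TV}(q_2,q_0)$. The triangle inequality now gives (2).

For a reference pair with $Z(z,z')>0$, set
$$a(y)=D(y,z')+D(z,z'),\qquad a'(y')=D(z,y')+D(z,z'),$$
$$u(y)=Z(y,z')\,(1-2a(y))_+,\qquad v(y')=\frac{Z(z,y')}{Z(z,z')}\,(1-2a'(y'))_+.$$
Since $(1-2a)_+(1-2a')_+\le(1-a-a')_+$, inequality (2) gives $u(y)v(y')\le Z(y,y')$.

Next apply (2) with $y$ and $z$ exchanged, and write $a''=D(z,z')+D(y,y')+2D(y,z')$. Whenever $Z(y,y')>0$,
$$\frac{u(y)v(y')}{Z(y,y')}\ge(1-a'')_+(1-2a)_+(1-2a')_+\ge1-a''-2a-2a'.$$

Draw $(y,y')$ and $(z,z')$ independently from $\mathcal L(X_s,X_t)$. Both posts are at distance $b$ from $c$, so $D(y,y')$ and $D(z,z')$ have mean at most $\eta(b)$. Any path from $s$ to $t$ traverses either the segment or the part of the thread before $s$, so the posts are at distance at least $b$ from each other. The laws of $(y,z')$ and $(z,y')$ are therefore within $\eta(b)$ of $\mathcal L(X_s,X_t)$, and $D$ has mean at most $2\eta(b)$ at these pairs.

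It follows that $\mathbb E[a''+2a+2a']\le18\eta(b)$. Some reference pair does at least as well as this average. ∎

Suppose that $9n\eta(b)/b<1$. For a post $t$ with a segment $e$ on its left and a segment $e'$ on its right, let $\nu_t$ have density proportional to $v_eu_{e'}$. We check below that it can be normalized.

**Definition 4.4.** On input $x$, the repair $R_b$ performs three steps.

1. For each segment $e$ with posts $s<t$, draw an independent coin $\xi_e\in\{0,1\}$ with mean $u_e(x_s)v_e(x_t)/Z_e(x_s,x_t)$, where $0/0=0$.
2. For each post $t$ between two segments, keep $x_t$ if both coins are $1$. Otherwise replace it by an independent sample from $\nu_t$.
3. For each segment with a replaced post, redraw the interior independently from the bridge between the new post values. If this bridge is undefined, keep the interior.

All other records are kept.

**Theorem 4.5 (The Leaf Bound).** *For every prior on $G$ and every integer $b\ge1$, there is a repair with overhead $520\,\ell b$ and failure probability at most $9n\eta(b)/b$. If $G$ is a path, the overhead is $48b$.*

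*Proof.* If $9n\eta(b)/b\ge1$, use a constant map. Otherwise use $R=R_b$.

**Step 1: failure probability.** By Lemma 4.3 and a union bound, all coins equal $1$ with probability at least $1-9n\eta(b)/b>0$. In that case $R(X)=X$.

Consider the joint density of the data and the coins. Integrating out the interior of a segment $e$ with $\xi_e=1$ leaves exactly the factor
$$u_e(x_s)\,v_e(x_t).\tag{3}$$
By Tonelli's theorem, each integral $\int v_eu_{e'}$ is thus a factor of the probability that all coins equal $1$. It is therefore positive and finite, and $\nu_t$ is well defined.

**Step 2: a small exceptional set.** Fix an adversary $(K,i)$, and let $T$ be the component of $i$ in $G-K$. Call a segment

- *hidden* if it is contained in $T\setminus\{i\}$,
- *outer* if it is disjoint from $T$,
- *mixed* otherwise.

Let $I$ be the union of the hidden segments that lie between two hidden segments. Let $O$ be the union of the outer segments that lie between two outer segments, together with all components of $G$ not containing $i$. Put $E=V\setminus(I\cup O)$.

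At most two edges within a thread have exactly one endpoint in $T$. Indeed, three such edges would cut off one interval of $T$ from another, although $T$ is connected. A mixed segment contains one of these edges or contains $i$, so a thread has at most four mixed segments.

A hidden segment cannot be adjacent to an outer one, because they would share a post. Hence a segment not contained in $I\cup O$ is mixed, adjacent to a mixed segment, or first or last in its thread. Each thread has at most $14$ such segments, each with at most $3b$ vertices. It also has fewer than $4b$ vertices in no segment. By Lemma 4.2,
$$|E|\le10\ell+11\ell\cdot46b\le520\,\ell b.$$
A path has two junctions and at most one thread, so there $|E|\le48b$.

**Step 3: the output on $I$ has a fixed law.** Condition on any admissible $(x_K,x_i)$. Let $\mathcal F$ be generated by all the coins and all the original records except the interiors of hidden segments and the kept posts of $I$.

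Fix the coins and integrate out the interiors of the hidden segments. A kept post $t\in I$ lies between two hidden segments $e,e'$ whose coins are $1$. By (3), its value occurs in the density only through the factor $v_e(x_t)u_{e'}(x_t)$. Given $\mathcal F$, the kept posts of $I$ are therefore independent with laws $\nu_t$. The replaced posts are fresh samples from the same laws. So, given $\mathcal F$, all output posts of $I$ are independent with laws $\nu_t$.

Now condition also on all old and new post values. The coins depend on the data only through the posts, so the original interiors of the segments of $I$ are independent bridges between the old post values. Each interior is either kept together with both its posts, or redrawn. Either way, the output interior is a bridge between the output posts, independently across segments. These bridges are defined almost surely, since $Z_e\ge u_ev_e>0$ at posts drawn from the laws $\nu_t$.

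Thus the conditional law of $R(X)_I$ given $\mathcal F$ depends on neither $\mathcal F$ nor $x_i$.

**Step 4: coupling.** Every clique meeting $T$ lies in $T\cup K$. The conditional law of $X_{V\setminus T}$ therefore does not depend on $x_i$. The output $R(X)_O$ is a function of these records, the coins of outer segments, and fresh randomness not used on $I$. Its law does not depend on $x_i$ either, and by Step 3 it is independent of $R(X)_I$.

Consequently $R(X)_{I\cup O}$ has the same law given $(x_K,x_i)$ as given $(x_K,x_i')$. The two repaired databases can be coupled to agree outside $E$ almost surely. Applying $\varepsilon$-DP to the coupled pair and averaging bounds the leakage by $|E|\varepsilon$. ∎

Under geometric mixing, $b=O(\log(n/\beta))$ gives failure probability $\beta$. Together with Proposition 4.1, this shows that at failure probability $1/8$ the worst-case optimal overhead on any graph lies between $\ell/6$ and $O(\ell\log n)$.

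The repair does not depend on the mechanism. A curator can therefore run it once and then perform any number of adaptive DP analyses on its output, with the privacy parameters adding as usual.

### 4.2. Accuracy

**Corollary 4.6.** *Suppose $9n\eta(b)/b\le\beta/2$. Every query of sensitivity $\Delta$ has an $\varepsilon$-BDP mechanism that is $(\alpha,\beta)$-accurate under $\pi$ with $\alpha=520\,\ell b\Delta\ln(2/\beta)/\varepsilon$.*

*Proof.* Run the Laplace mechanism with parameter $\varepsilon/(520\ell b)$ after the repair. The repair fails with probability at most $\beta/2$, and the noise reaches magnitude $\alpha$ with probability $\beta/2$. ∎

## 5. Multivariate Gaussian Correlation

The prior in Proposition 4.1 is artificial. We now show that the same obstacle occurs for Gaussian data.

Let $\pi=\mathcal N(\mu,\Sigma)$ and $\Theta=\Sigma^{-1}$. This is a prior on $G$ when the nonzero off-diagonal entries of $\Theta$ lie on edges of $G$. For a matrix, $\|\cdot\|$ denotes the largest absolute row sum. Write $\pi_U^x$ for the law of $X$ given $X_{V\setminus U}=x_{V\setminus U}$.

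A vector $w$ is *harmonic on $U$* if $(\Theta w)_U=0$. Under $\pi_U^x$, the subvector $X_U$ has covariance $(\Theta_{UU})^{-1}$ and mean $\mu_U-(\Theta_{UU})^{-1}\Theta_{U,V\setminus U}(x-\mu)_{V\setminus U}$. Therefore
$$X\sim\pi_U^x\ \text{ and }\ w\text{ harmonic on }U\quad\Longrightarrow\quad X+w\sim\pi_U^{x+w}.\tag{4}$$

### 5.1. Relationship between Metric Privacy and BDP

**Example 5.1.** Let $X_1,X_2$ be standard normal with correlation $r\in(0,1)$. Clip both to $[0,1]$, and let $Y$ be their sum plus Laplace noise of scale $1/\varepsilon$. The Gaussian bound of [13] gives leakage at most $(1+r)\varepsilon$. However, $\Pr[Y\ge2\mid X_1=t]$ tends to $1/2$ as $t\to\infty$ and to $e^{-2\varepsilon}/2$ as $t\to-\infty$. The leakage is $2\varepsilon$ for every $r>0$.

The remedy is to clip $\Theta x$ instead of $x$. Given $B>0$, let $c$ clip each coordinate to $[-B\|\Theta\|,B\|\Theta\|]$, and define
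$$P(x)=\Sigma\,c(\Theta x).$$
Then $P(x)=x$ for all $x\in[-B,B]^n$.

**Theorem 5.2 (The Gaussian Leaf Bound).** *Let $\mathcal M$ be $d$-private for $d(x,x')=\varepsilon\|x-x'\|_1$. Then, for every mean $\mu$, the mechanism $\mathcal M\circ P$ is $2B\|\Sigma\|\|\Theta\|(\ell+1)\varepsilon$-BDP.*

*Proof.* Fix $(K,i)$ and let $T$ be the component of $i$ in $G-K$. Let $v$ vanish outside $T$, satisfy $v_i=x_i'-x_i$, and be harmonic on $T\setminus\{i\}$. Then $\Theta v$ is supported on $\{i\}\cup\partial T$.

Since $\partial T\subseteq K$, the vector $v$ is harmonic on all the unknown records other than $i$. By (4), the two conditional laws are coupled by $X'=X+v$. The vectors $\Theta X$ and $\Theta X'$ differ in at most $\ell+1$ coordinates, however large $v$ is. As $\Sigma$ is symmetric,
$$\|P(X)-P(X')\|_1\le\|\Sigma\|\cdot2B\|\Theta\|(\ell+1).$$
Apply metric privacy and average. ∎

### 5.2. Accuracy

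For $0<\rho\le1/2$, call a Gaussian prior *$\rho$-weak* if $\mu=0$ and $\Theta=I-A$, where $A$ has zero diagonal and $\|A\|\le\rho$. Then $\|\Theta\|\le3/2$. Each matrix $(\Theta_{WW})^{-1}=\sum_k(A_{WW})^k$ has row-sum norm, and hence spectral norm, at most $2$.

These priors mix geometrically. The variances of $X_j$ with and without conditioning on $X_{F_j(b)}$ are both at least $1$. Their series differ only in closed walks of length at least $2b$, so the variances differ by at most $2\rho^{2b}$. The mutual information is then at most $\rho^{2b}$, and Pinsker's inequality gives $\eta(b)\le\rho^b$.

The lower bounds rest on directions in which no BDP mechanism can detect a shift.

**Lemma 5.3.** *Let $\mathcal M$ be $\varepsilon$-BDP for a Gaussian prior $\pi$. Let $i\in W\subseteq V$, and let $X\sim\pi_W^x$ for any $x$.*

*(a) If $U\subseteq W\setminus\{i\}$, and $w,w'$ are harmonic on $U$ and agree outside $U\cup\{i\}$, then*
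$$\Pr[\mathcal M(X+w)\in S]\le e^\varepsilon\Pr[\mathcal M(X+w')\in S].$$

*(b) Let $\pi$ be $\rho$-weak and $J\subseteq W\setminus\{i\}$. Suppose $v$ vanishes outside $W$, is harmonic on $W\setminus\{i\}$, and has $|v_j|\le1$ on $J$. Let $w$ equal $v$ on $J$, vanish at $i$ and outside $W$, and be harmonic elsewhere. Then $\|w\|_\infty\le1$, $w^\top\Theta w\le2|J|$, and*
$$\Pr[\mathcal M(X+tw)\in S]\le e^{2\varepsilon}\Pr[\mathcal M(X)\in S]\qquad\text{for all }t\in\mathbb R.\tag{5}$$
*If $A$ and $v$ are entrywise nonnegative, so is $w$.*

*Proof.* (a) Condition on $X_{V\setminus U}$. By (4), $X+w$ and $X+w'$ follow conditional laws of $\pi$ whose conditioning values differ only at $i$. Apply BDP with $K=V\setminus(U\cup\{i\})$ and average.

(b) Put $U=W\setminus(J\cup\{i\})$. Apply (a) to $tw$ and $tv$ on $U$, and then to $tv$ and $0$ on $W\setminus\{i\}$. This proves (5).

On $U$ we have $|w_j|\le\rho\|w\|_\infty$, so the maximum of $|w_j|$ is attained outside $U$, where it is at most $1$. Among vectors with its values outside $U$, the harmonic vector $w$ minimizes $w^\top\Theta w$. Comparing with the vector that vanishes on $U$ gives $w^\top\Theta w\le\frac32|J|$. Finally, $w_U=\sum_k(A_{UU})^kA_{UJ}v_J$, which proves nonnegativity. ∎

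For $Q\subseteq V$, let $f_Q(x)=\sum_{j\in Q}x_j$. From now on $\beta<1/4$, and the range is wide enough to contain typical data:
$$B\ge16\sqrt{\ln(2n/\beta)}.\tag{6}$$

**Lemma 5.4.** *Let $\pi$ be $\rho$-weak. Let $w$ be supported on $W$, with $\|w\|_\infty\le1$ and $f_Q(w)\ge L>0$.*

*(a) Suppose $L^2\ge|Q|$, and (5) holds for $X\sim\pi_W^0$ with $1/(4\beta)$ in place of $e^{2\varepsilon}$. If $\mathcal M$ is $(\alpha,\beta)$-accurate for $f_Q$ on $[-B,B]^n$, then $\alpha>LB/8$.*

*(b) Suppose $|Q|\le64L$, $w^\top\Theta w\le2L$, and (5) holds for every $x$. Suppose also that $\beta\le e^{-C(1+\varepsilon)}$, where $C$ is a sufficiently large absolute constant. If $\mathcal M$ is $(\alpha,\beta)$-accurate for $f_Q$ under $\pi$, then $\alpha>\frac18\sqrt{L\ln(1/\beta)}$.*

*Proof.* (a) Each coordinate of $X\sim\pi_W^0$ has variance at most $2$, and $f_Q(X)$ has variance at most $2|Q|$. So $\|X\|_\infty\le B/2$ and $|f_Q(X)|\le LB/8$ hold except with probability
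$$2ne^{-B^2/16}+2e^{-B^2/256}\le\beta,$$
by (6). On this event, $X$ and $X'=X+Bw/2$ both lie in the cube, and $f_Q(X')\ge3LB/8$.

Suppose $\alpha\le LB/8$. The output is at least $LB/4$ with probability at most $2\beta$ on $X$, and with probability at least $1-2\beta$ on $X'$. Hence $1-2\beta\le1/2$, contradicting $\beta<1/4$.

(b) Let $X\sim\pi$. Put $\Lambda=\ln(1/\beta)$, $q=\sqrt{L\Lambda}/8$, $\zeta=e^{-\Lambda/2^{14}}$ and $X'=X+tw$ with $t=\sqrt{\Lambda/(4L)}$. The likelihood ratio of $X'$ to $X$ has second moment $\exp(t^2w^\top\Theta w)\le e^{\Lambda/2}$. By Cauchy–Schwarz, the error on $X'$ reaches $\alpha$ with probability at most $e^{-\Lambda/4}\le\zeta$.

Let $\bar f=\mathbb E[f_Q(X)\mid X_{V\setminus W}]$. The centred Gaussian $f_Q(X)-\bar f$ has variance at most $128L$, so each of its tails beyond $q$ has probability at most $\zeta$. Moreover $f_Q(X')\ge f_Q(X)+4q$.

Suppose $\alpha\le q$. The output is at least $\bar f+2q$ with probability at most $2\zeta$ on $X$, and at least $1-2\zeta$ on $X'$. Applying (5) conditionally on $X_{V\setminus W}$ gives $1-2\zeta\le2e^{2\varepsilon}\zeta$. This is false when $\Lambda\ge2^{15}(1+\varepsilon)$. ∎

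**Theorem 5.5 (Optimal Gaussian Error).** *Let $0<\rho\le1/2$ and assume (6).*

*(a) For every $\rho$-weak prior on $G$ and every $Q$, some $\varepsilon$-BDP mechanism is $(\alpha,\beta)$-accurate for $f_Q$ on $[-B,B]^n$ with*
$$\alpha=12\,B\ell\ln(1/\beta)/\varepsilon.$$

*(b) Let $\varepsilon\le1/2$ and $\beta\le1/16$. Let $G$ consist of at least $\ln(1/\beta)/\varepsilon$ disjoint copies of any connected graph. For some $\rho$-weak prior on $G$ and some $Q$, every $\varepsilon$-BDP mechanism that is $(\alpha,\beta)$-accurate for $f_Q$ on $[-B,B]^n$ has*
$$\alpha>\tfrac1{64}\,B\ell\ln(1/\beta)/\varepsilon.$$

*(c) On every graph $G$ there are a $\rho$-weak prior $\pi$ and a set $Q$ such that, for $\beta\le e^{-C(1+\varepsilon)}$, every $\varepsilon$-BDP mechanism that is $(\alpha,\beta)$-accurate for $f_Q$ under $\pi$ has $\alpha>\frac18\sqrt{\ell\ln(1/\beta)}$.*

*Proof.* (a) We have $\|\Sigma\|\|\Theta\|\le3$ and $\ell+1\le2\ell$. By Theorem 5.2, it suffices to add Laplace noise of scale $12B\ell/\varepsilon$ to $f_Q(P(x))$.

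(c) Take a connected set $T$ whose boundary $J$ has size $\ell$. On $W=T\cup J$, choose a subtree of $G$, rooted at some $i\in T$, in which the vertices of $J$ are leaves. Put $\kappa=|W|/\rho$. For $j\in W$ let $v_j=\kappa^{d_j}$, where $d_j$ is the largest distance from $j$ to a descendant. Set $v=0$ outside $W$.

Working from the leaves upwards, give the edge between $j$ and its parent $p$ the weight
$$A_{jp}=A_{pj}=\frac1{v_p}\Big(v_j-\sum_{k\text{ child of }j}A_{jk}v_k\Big).$$
All other entries of $A$ are zero. We claim that $0<A_{jp}\le1/\kappa$. By induction, the sum over children lies between $0$ and $|W|v_j/\kappa^2<v_j$, and $v_j/v_p\le1/\kappa$, which proves the claim. Thus $\|A\|\le\rho$.

By construction, $v$ is harmonic on $W\setminus\{i\}$ and equals $1$ on $J$. Apply Lemmas 5.3(b) and 5.4(b) with $Q=J$ and $L=\ell$.

(b) Use this construction in each copy, and select
$$k=\left\lfloor\frac{\ln(1/(4\beta))}{2\varepsilon}\right\rfloor\ge\frac{\ln(1/\beta)}{8\varepsilon}$$
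copies. The copies are independent, so we can apply (5) in one copy at a time, conditionally on the others. The sum of the $k$ vectors $w$ then satisfies (5) with factor $e^{2k\varepsilon}\le1/(4\beta)$. Apply Lemma 5.4(a), where $Q$ is the union of the $k$ sets $J$ and $L=k\ell$. ∎

The constants in Theorem 5.5 do not depend on $\rho$. Its proof chooses the weights, but standard models need no such tuning.

**Theorem 5.6.** *Assume (6) and $\beta\le e^{-2\varepsilon}/4$. Let $\mathcal M$ be $\varepsilon$-BDP for a $\frac12$-weak prior $\pi$.*

*(a) Let $A$ be $a$ times the adjacency matrix of the $s\times s$ grid, where $0<a\le1/8$ and $s\ge64$. If $\mathcal M$ is $(\alpha,\beta)$-accurate for the full sum on $[-B,B]^n$, then $\alpha>nB/512$. If it is $(\alpha,\beta)$-accurate under $\pi$ and $\beta\le e^{-C(1+\varepsilon)}$, then $\alpha>\frac1{64}\sqrt{n\ln(1/\beta)}$.*

*(b) Let $G$ be connected with diameter $D$, let $A_{jk}\ge a>0$ on every edge, and suppose $n-1\ge12D\log_2(1/a)$. For some $Q$, $(\alpha,\beta)$-accuracy for $f_Q$ on $[-B,B]^n$ requires*
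$$\alpha>\frac{(n-1)B}{48D\log_2(1/a)}.$$

*Proof.* (a) We use the classical H-tree. Let $H_0$ be the origin of the plane. Let $H_{k+1}$ consist of

- the horizontal line segment from $(-2^k,0)$ to $(2^k,0)$,
- the two vertical line segments from $(\pm2^k,-2^k)$ to $(\pm2^k,2^k)$,
- four translates of $H_k$, centred at the ends of the vertical segments.

By induction, $H_k$ lies in $(-2^k,2^k)^2$, meets the vertical axis only at the origin, and for $k\ge1$ is a tree with $4^k$ leaves. After scaling by two, its lattice points form an *induced* subtree of the lattice. Choose $k$ with $2^{k+2}\le s<2^{k+3}$ and place this subtree in the grid. Call its vertex set $W$, its centre $i$ and its leaf set $J$. Then $|J|>n/64$.

Let $v_W=(\Theta_{WW})^{-1}\mathbf e_i$, with $v=0$ outside $W$. This vector is positive on $W$ and harmonic on $W\setminus\{i\}$. It is invariant under the automorphisms of the rooted tree, which act transitively on the leaves. We can therefore scale it to equal $1$ on $J$. Lemma 5.3(b) gives $w\ge0$ with $f_V(w)\ge|J|$. Both claims follow from Lemma 5.4 with $Q=V$ and $L=|J|$.

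(b) Fix $i$, and take $W=V$ and $v=\Sigma\mathbf e_i=\sum_kA^k\mathbf e_i$. The entries of $v$ lie in $[a^D,2]$. This range is covered by at most $3D\log_2(1/a)$ intervals of the form $(\theta/2,\theta]$. One of them contains $v_j$ for all $j$ in a set $J\not\ni i$ with
$$|J|\ge\frac{n-1}{3D\log_2(1/a)}\ge4.$$
Apply Lemma 5.3(b) to $v/\theta$, and then Lemma 5.4(a) with $Q=J$ and $L=|J|/2$. ∎

On the grid, the mechanism that always outputs $0$ matches both bounds up to absolute constants. This holds for every positive coupling $a$, although at $a=0$ the clipped Laplace mechanism has error $2B\ln(1/\beta)/\varepsilon$. For fixed $a$ and logarithmic diameter, part (b) gives error $\Omega(nB/\log n)$.

### 5.3. Unknown Covariance

Theorem 5.2 allows an unknown mean but uses the covariance. This dependence cannot simply be dropped, even on a path.

**Proposition 5.7.** *Let $G$ be connected, and let $\mathcal N(0,\Sigma)$ be a $\frac12$-weak prior on $G$ with positive edge weights $A$. Suppose $\mathcal M$ is $\varepsilon$-BDP for $\mathcal N(\theta\mathbf 1,(I-A')^{-1})$, for all $\theta\in\mathbb R$ and all edge weights $A'$ in a neighbourhood of $A$. Then, for $X\sim\mathcal N(0,\Sigma)$ and all $\theta,\theta'$,*
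$$\Pr[\mathcal M(X+\theta\mathbf 1)\in S]\le e^{2\varepsilon}\Pr[\mathcal M(X+\theta'\mathbf 1)\in S].$$

*Proof.* Fix $i$. Let $v=\Sigma\mathbf e_i>0$ and $v^{(t)}=v+(\theta-\theta')\mathbf 1/t$ for large $t$. Take a spanning tree rooted at $i$ and keep the weights off the tree fixed. Working from the leaves upwards, solve the harmonic equation for $v^{(t)}$ at each $j\ne i$ for the weight of its parent edge.

The resulting weights $A^{(t)}$ depend continuously on $v^{(t)}$, so $A^{(t)}\to A$ as $t\to\infty$. The corresponding centred Gaussians $X^{(t)}$ converge to $X$ in total variation. Since $\theta\mathbf 1+tv=\theta'\mathbf 1+tv^{(t)}$, two applications of Lemma 5.3(a) give
$$\begin{aligned}\Pr[\mathcal M(X+\theta\mathbf 1)\in S]&\le e^\varepsilon\Pr[\mathcal M(X^{(t)}+\theta'\mathbf 1+tv^{(t)})\in S]+o(1)\\&\le e^{2\varepsilon}\Pr[\mathcal M(X^{(t)}+\theta'\mathbf 1)\in S]+o(1).\end{aligned}$$
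Let $t\to\infty$. ∎

## 6. Markov Chain Correlation Model

### 6.1. Relationship between DP and BDP

A Markov chain is a prior on a path. Its usual coefficient of absolute regularity is
$$\bar\eta(b)=\max_{k-j\ge b}\mathrm{TV}\big(\mathcal L(X_j,X_k),\ \mathcal L(X_j)\otimes\mathcal L(X_k)\big).$$
We have $\eta(b)\le3\bar\eta(b)$. Indeed, by the Markov property only $X_{j-b}$ and $X_{j+b}$ matter in Definition 3.4. The triple $(X_{j-b},X_j,X_{j+b})$ is within $2\bar\eta(b)$ of the product of its marginals, and its outer pair is within $\bar\eta(b)$ of theirs.

For a stationary geometrically ergodic chain, $\bar\eta$ decays exponentially [4]. This includes stable first-order Gaussian autoregressions and stable birth–death queues, where the worst-case influence of a record does not decay at all.

**Corollary 6.1.** *Every Markov chain satisfying the assumptions of Section 3.2 has a repair with failure probability at most $\beta$ and overhead*

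- *$O(\log(n/\beta))$, if it mixes geometrically;*
- *$O((n/\beta)^{1/(1+r)})$, if $\eta(b)=O(b^{-r})$ for some $r>0$.*

*Proof.* In Theorem 4.5, take the least $b$ with $9n\eta(b)/b\le\beta$. ∎

### 6.2. Accuracy

For fixed $\varepsilon$ and $\beta$, Corollary 4.6 answers counting queries with error $O(\log n)$ or $O(n^{1/(1+r)})$ in these two cases. No BDP mechanism has a better order in the worst case, whether or not it uses a repair.

**Proposition 6.2.** *There is an absolute constant $C'$ with the following property. Let $\varepsilon\le1$, $p\le1/2$ and $np/b\ge C'/\varepsilon^2$. Then some binary Markov chain has $\eta(k)\le2p$ for $k<b$ and $\eta(k)=0$ for $k\ge b$, and every $\varepsilon$-BDP mechanism that is $(\alpha,1/4)$-accurate for the count under this chain has $\alpha>b/(4\varepsilon)$.*

*Proof.* Take $N=\lfloor n/b\rfloor$ independent consecutive blocks of length $b$. Each block is all ones with probability $p$ and all zeros otherwise. Any remaining records are zero. This is a time-inhomogeneous Markov chain. The mixing bounds hold because $\mathbb E|\Pr[X_j=1\mid X_F]-p|\le2p$ for $j$ in a block and any $F$, and because different blocks are independent.

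An adversary who knows all blocks but one forces $\varepsilon$-DP at the level of blocks. Let $S\sim\mathrm{Bin}(N,p)$ count the blocks of ones. Let $\delta_s$ be the probability that the error reaches $\alpha$ given $S=s$, with $\delta_s=1$ for $s>N$.

Put $k=\lfloor1/\varepsilon\rfloor$ and suppose $\alpha\le kb/2$. The databases given $S=s$ and given $S=s+k$ can be coupled to differ in $k$ blocks, and their sets of accurate outputs are disjoint. Hence $e\,\delta_s+\delta_{s+k}\ge1$. Averaging over $S$ gives
$$(e+1)/4\ge1-\mathrm{TV}(S,S+k).$$
The binomial distribution is unimodal, so $\mathrm{TV}(S,S+k)\le k\max_s\Pr[S=s]=O(k/\sqrt{Np})$. Since $(e+1)/4<1$, this is a contradiction for large $C'$. Therefore $\alpha>kb/2\ge b/(4\varepsilon)$. ∎

Taking $b=\lfloor\frac12\ln n\rfloor$ and $p=e^{-b}/2$ gives, for large $n$, a chain with $\eta(k)\le e^{-k}$ and error $\Omega(\log n/\varepsilon)$. Taking $p=b^{-r}/2$, with $b$ a small multiple of $(\varepsilon^2n)^{1/(1+r)}$, gives a chain with $\eta(k)\le k^{-r}$ and error $\Omega(n^{1/(1+r)})$ for fixed $\varepsilon$.

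## 7. Conclusion

For priors that mix geometrically on average, the max-leaf number determines the worst-case cost of converting DP into BDP up to a logarithm. For groups of weakly correlated Gaussian records, it determines the worst-case optimal error on a bounded range up to a constant. First-order time series can therefore be protected at all values, while even very weakly correlated spatial data cannot be protected with useful accuracy.

Our mechanisms need the prior or, in the Gaussian case, the covariance, and Proposition 5.7 shows that some such knowledge is unavoidable. We have not optimized constants, and we make no efficiency claim for the repair on general state spaces. The lower bounds of Sections 4 and 5 use very unlikely target values, so they do not apply to definitions that restrict those values. They show that on grids and similar networks some relaxation of this kind is necessary.

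Two questions remain open. One is the optimal error for each fixed covariance matrix, for example that of a stationary second-order autoregression. The other is the exact dependence on $\ell$, between $\sqrt\ell$ and $\ell$, when Gaussian sums need only be accurate under the prior.
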